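# Forgetting in $\mathcal{FL}_{\bot reg}$ with TBoxes Is Decidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Ontologies written in description logics often contain auxiliary names. To forget these names is to find a TBox that avoids them and has the same consequences over the remaining vocabulary. Such a TBox, called a uniform interpolant, need not exist.

We study forgetting in $\mathcal{FL}_{\bot reg}$ and its fragments $\mathcal{FL}_{reg}$, $\mathcal{FL}_\bot$, and $\mathcal{FL}_0$. With regular role expressions, an auxiliary name can sometimes be replaced by a Kleene star, and the question is when.

For each of the four logics we prove that the existence of a uniform interpolant is decidable, and that one can be computed if it exists. The input TBox may even be written in PDL or in the modal $\mu$-calculus. For $\mathcal{FL}_{\bot reg}$ inputs with no star on the left sides of axioms, the problem is ExpTime-complete. The exact complexity for unrestricted inputs is left open. The proof combines the canonical basis of Guigues and Duquenne with a Baire category argument on tree automata.

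## 1 Introduction

Description logics represent knowledge by concepts, built from concept names and role names, and by TBoxes, which are finite sets of subsumptions between concepts. Some names in a TBox serve only to state other facts, and one may wish to remove them before the TBox is published or reused. This operation is called *forgetting*, and its result is a *uniform interpolant* [11].

We consider the logic $\mathcal{FL}_0$, with conjunction, the top concept, and value restrictions. Adding the bottom concept, regular expressions over roles, or both gives $\mathcal{FL}_\bot$, $\mathcal{FL}_{reg}$, and $\mathcal{FL}_{\bot reg}$. Henne, Morawska, and Parys [8] decide subsumption with TBoxes in all four logics by pushdown games. They also recall a theorem of Baader [1, 2]: cyclic $\mathcal{FL}_0$ definitions under greatest fixpoint semantics are equivalent to $\mathcal{FL}_{reg}$. In that setting, defined names can always be traded for stars. We ask when this trade is possible for general TBoxes.

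For instance, forgetting $\mathtt{Audited}$ in
$$\mathtt{Certified}\sqsubseteq\mathtt{Audited},\qquad \mathtt{Audited}\sqsubseteq\mathtt{Signed}\sqcap\forall\mathtt{uses}.\mathtt{Audited}$$
gives the single axiom $\mathtt{Certified}\sqsubseteq\forall\mathtt{uses}^*.\mathtt{Signed}$. In contrast, $\mathtt{Trusted}$ cannot be forgotten in
$$\mathtt{Signed}\sqsubseteq\mathtt{Trusted},\qquad \forall\mathtt{uses}.\mathtt{Trusted}\sqsubseteq\mathtt{Trusted},\qquad \mathtt{App}\sqcap\mathtt{Trusted}\sqsubseteq\mathtt{Installable},$$
even with stars (see the proof of Theorem 6.4).

Table 1 compares earlier results with ours, which are in bold. Here $\mu\mathcal{ALC}$ is the modal $\mu$-calculus, viewed as a description logic.

| Logic of the interpolant | Input TBox | Existence of an interpolant |
|---|---|---|
| $\mathcal{EL}$ | $\mathcal{EL}$ | ExpTime-complete |
| $\mathcal{ALC}$ | $\mathcal{ALC}$ | 2ExpTime-complete |
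| each of the four logics | $\mathcal{FL}_{\bot reg}$, no star on left sides | **ExpTime-complete** |
| each of the four logics | $\mathcal{FL}_{\bot reg}$, PDL, or $\mu\mathcal{ALC}$ | **decidable, ExpTime-hard** |

*Table 1: The forgetting problem.*

The first entry is due to Lutz, Seylan, and Wolter [13], and the second to Lutz and Wolter [14]. In these logics an interpolant, if it exists, is equivalent to the set of consequences of some bounded role depth. For interpolants in $\mathcal{FL}_0$ and $\mathcal{FL}_\bot$ we adapt the resulting criterion of [14].

For interpolants in $\mathcal{FL}_{reg}$ and $\mathcal{FL}_{\bot reg}$, a bound on depth is not enough. A single axiom may test infinitely many positions, and the languages it uses have to be discovered. We know of no earlier decidability result for forgetting in general TBoxes in any of the four logics.

The last entry also lets us decide whether a PDL TBox has a finite complete approximation in $\mathcal{FL}_{\bot reg}$ over its own signature, and whether it has an equivalent rewriting there. Approximation and rewriting into $\mathcal{EL}$ are studied in [7, 12].

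Our approach represents the consequences of a TBox by a family of labelled trees. A tree can fall outside this family because of a defect at some node all of whose proper subtrees are correct. The axioms needed to exclude such defects have a canonical form, which we obtain from the Guigues–Duquenne basis [6]. The remaining defects persist along an infinite path. We show by Baire's theorem that, if these can be excluded at all, then axioms read off a Büchi automaton exclude them.

Section 2 fixes the definitions, and Section 3 reduces forgetting to a problem about trees. Section 4 treats defects at a node. Section 5 proves the main result, decidability for $\mathcal{FL}_{reg}$ and $\mathcal{FL}_{\bot reg}$. Section 6 covers the two weaker logics and ExpTime-completeness, and Section 7 concludes.

## 2 Preliminaries

### 2.1 The logics

Concepts of $\mathcal{FL}_{\bot reg}$ are given by
$$C ::= A\mid\top\mid\bot\mid C\sqcap C\mid\forall E.C,$$
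where $A$ is a concept name and $E$ is a regular expression over role names, with language $\mathcal L(E)$. An element of an interpretation $\mathcal I$ belongs to $(\forall E.C)^{\mathcal I}$ if every path from it with label in $\mathcal L(E)$ ends in $C^{\mathcal I}$. The other constructors have their usual meaning. The logic $\mathcal{FL}_{reg}$ omits $\bot$, the logic $\mathcal{FL}_\bot$ requires $E$ to be a role name, and $\mathcal{FL}_0$ does both.

A *TBox* $\mathcal T$ is a finite set of axioms $C\sqsubseteq D$. We write $C\sqsubseteq_{\mathcal T}D$ if $C^{\mathcal I}\subseteq D^{\mathcal I}$ in all models of $\mathcal T$. Input TBoxes may use concepts of $\mu\mathcal{ALC}$, which contains PDL and hence our four logics. Subsumption with $\mu\mathcal{ALC}$ TBoxes is decidable, and their models are closed under disjoint unions.

### 2.2 Forgetting problem

A *signature* $\Sigma$ consists of finite sets $\Sigma_C$ of concept names and $\Sigma_R$ of role names. Let $\mathsf L$ be one of the four logics.

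**Definition 2.1.** An *$\mathsf L$-interpolant* of $\mathcal T$ for $\Sigma$ is an $\mathsf L$ TBox $\mathcal T'$ over $\Sigma$ such that, for all $\mathsf L$ concepts $C,D$ over $\Sigma$,
$$C\sqsubseteq_{\mathcal T'}D\iff C\sqsubseteq_{\mathcal T}D.$$

The *forgetting problem* for $\mathsf L$ is the following.

- **Input:** a TBox $\mathcal T$ and a signature $\Sigma$.
- **Output:** whether $\mathcal T$ has an $\mathsf L$-interpolant for $\Sigma$.

If $\Sigma_R=\emptyset$, there are finitely many concepts up to equivalence, and an interpolant is found by testing all subsumptions between them. We therefore assume $\Sigma_R\neq\emptyset$.

### 2.3 Trees and tree automata

Let $N=\Sigma_C\cup\{\bot\}$ if $\mathsf L$ has $\bot$, and $N=\Sigma_C$ otherwise. A *fact* is a word $wA$ with $w\in\Sigma_R^*$ and $A\in N$. We write $P$ for the set of all facts, and $P_k$ for those with $|w|<k$.

A *tree* is a set $t\subseteq P$. We view it as labelling each node $w\in\Sigma_R^*$ by $\{A\mid wA\in t\}$. Its *subtree* at $u$ is $u^{-1}t=\{p\mid up\in t\}$. A tree is *regular* if it is a regular language, or equivalently, if it has finitely many subtrees.

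A set of trees is *definable* if it is definable in monadic second-order logic (MSO) over $\Sigma_R^*$ with its successor functions. Algorithms receive definable sets as formulas. Finiteness of a set of nodes is expressible in MSO.

**Theorem 2.2** (Rabin [16, 17]). *MSO over $\Sigma_R^*$ is decidable. The definable sets are effectively those recognized by nondeterministic parity tree automata. From a nonempty definable set one can compute a regular member.*

Hence a tree that is the only member of a definable set is regular and computable. Also, two definable sets with the same regular members are equal.

We give $2^P$ the product topology. A set is $\mathbf\Pi^0_2$ if it is a countable intersection of open sets.

**Theorem 2.3** (Cavallari, Michalewski, and Skrzypczak [5]). *It is decidable whether a definable set of trees is $\mathbf\Pi^0_2$. If it is, one can construct a weak alternating automaton recognizing it.*

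Weak alternating automata are effectively closed under Boolean operations and can be translated into nondeterministic Büchi automata [15]. These results pass from binary trees to any finite branching by the usual encoding.

**Theorem 2.4** (Vardi [19]). *A two-way alternating parity tree automaton can be translated into a nondeterministic parity automaton with exponentially many states and polynomially many priorities, measured in the number of its states and the branching degree.*

## 3 Reduction from forgetting to bases of theories

In this section we restate the problem in terms of trees. The representation follows the functional models used for $\mathcal{FL}_0$ in [4].

A *rule* is a pair of trees, written $G\to H$. A tree $t$ *satisfies it at* $u$ if $uG\subseteq t$ implies $uH\subseteq t$. For a set $\mathcal B$ of rules, $\mathrm{Mod}(\mathcal B)$ is the set of trees satisfying all rules of $\mathcal B$ at all nodes.

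**Definition 3.1.** A *theory* is a set $\mathcal F$ of trees that contains $P$ and is closed under arbitrary intersections and under subtrees.

- Its members are called *closed*, and $\mathrm{cl}(t)$ is the least closed tree containing $t$.
- A *basis* of $\mathcal F$ is a finite set $\mathcal B$ of rules with regular sides such that $\mathrm{Mod}(\mathcal B)=\mathcal F$.

Every closed tree satisfies every rule $G\to\mathrm{cl}(G)$ at every node. In a definable theory, the relation $Y=\mathrm{cl}(X)$ is expressible in MSO, so the closure of a regular tree is regular and computable.

To an $\mathsf L$ concept over $\Sigma$ we assign a tree:
$$[\top]=\emptyset,\qquad [A]=\{A\}\ \ (A\in N),\qquad [C\sqcap D]=[C]\cup[D],\qquad [\forall E.C]=\mathcal L(E)[C].$$
These are exactly the regular trees if $\mathsf L$ has regular expressions, and exactly the finite trees otherwise. We identify the axiom $C\sqsubseteq D$ with the rule $[C]\to[D]$.

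The *profile* of a set $U$ of elements of an interpretation $\mathcal I$ is
$$\mathrm{pr}(U)=\{wA\in P\mid U\subseteq(\forall w.A)^{\mathcal I}\}.$$
Let $\mathcal F(\mathcal T)$ consist of $P$ and all profiles in models of $\mathcal T$. This is a theory. Intersections are realized in disjoint unions, and $r^{-1}\mathrm{pr}(U)$ is the profile of the set of $r$-successors of $U$. Since $U\subseteq C^{\mathcal I}$ is equivalent to $[C]\subseteq\mathrm{pr}(U)$, this theory satisfies
$$C\sqsubseteq_{\mathcal T}D\iff[D]\subseteq\mathrm{cl}([C]).\tag{1}$$

Following [8, Section 5], we treat $\bot$ as a name governed by extra axioms. Let $\mathcal R$ consist of the rule $\{\bot\}\to N\cup\Sigma_R\bot$ if $\bot\in N$, and let it be empty otherwise.

**Lemma 3.2.** *If $\mathcal T$ is an $\mathsf L$ TBox over $\Sigma$, then $\mathcal F(\mathcal T)=\mathrm{Mod}(\mathcal T\cup\mathcal R)$.*

*Proof.* A closed tree satisfies $\mathcal T$ at the root by (1). It also satisfies $\mathcal R$ there, because a profile containing $\bot$ is $\mathrm{pr}(\emptyset)=P$. Closure under subtrees gives the same at all nodes.

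Conversely, let $t\in\mathrm{Mod}(\mathcal T\cup\mathcal R)$ with $t\ne P$. By $\mathcal R$, if $u\bot\in t$, then $u^{-1}t=P$. So the nodes $u$ with $u\bot\notin t$ form a nonempty prefix-closed set. Take it as a universe, with $r$-edges $(u,ur)$ and the labels of $t$. Each element $u$ has $\mathrm{pr}(\{u\})=u^{-1}t$. Thus this interpretation is a model of $\mathcal T$, and $t=\mathrm{pr}(\{\varepsilon\})$. ∎

For an arbitrary $\mathcal{FL}_{\bot reg}$ TBox, apply the lemma with $\bot$ and with a signature containing $\Sigma$ and all symbols of $\mathcal T$. Then $\mathcal F(\mathcal T)$ consists of the intersections with $P$ of the trees so obtained. This proves the next lemma for $\mathcal{FL}_{\bot reg}$ inputs. The general case is proved in Appendix A.

**Lemma 3.3.** *For every $\mu\mathcal{ALC}$ TBox $\mathcal T$, the theory $\mathcal F(\mathcal T)$ is effectively definable.*

**Lemma 3.4.** *Let $\mathsf L$ be $\mathcal{FL}_{reg}$ or $\mathcal{FL}_{\bot reg}$. Then $\mathcal T$ has an $\mathsf L$-interpolant for $\Sigma$ if and only if $\mathcal F(\mathcal T)$ has a basis. Every basis is an interpolant.*

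*Proof.* Let $\mathcal B$ be a basis. All members of $\mathcal F(\mathcal T)$ satisfy $\mathcal R$, so $\mathcal F(\mathcal B)=\mathrm{Mod}(\mathcal B\cup\mathcal R)=\mathcal F(\mathcal T)$. By (1), $\mathcal B$ is an interpolant.

Let $\mathcal T'$ be an interpolant. By (1), each regular tree has the same closure in $\mathcal F(\mathcal T)$ and in $\mathcal F(\mathcal T')$. These two definable sets thus have the same regular members, so they are equal. By Lemma 3.2, $\mathcal T'\cup\mathcal R$ is a basis. ∎

## 4 Rules applied at the root

In this section we solve the problem for trees whose proper subtrees are already closed. Fix a theory $\mathcal F$.

A tree $t$ is *almost closed* if $r^{-1}t$ is closed for every $r\in\Sigma_R$. It *respects* a tree $G$ if $G\subseteq t$ implies $\mathrm{cl}(G)\subseteq t$. Closed trees have both properties, and both are preserved by intersections.

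**Definition 4.1.** A *root basis* is a finite set $\mathcal G$ of trees such that every almost closed tree respecting all members of $\mathcal G$ is closed.

The left sides of a basis form a root basis. Indeed, each rule $G\to H$ of a basis has $H\subseteq\mathrm{cl}(G)$. So an almost closed tree respecting the left sides satisfies the rules at the root, and it satisfies them elsewhere because its proper subtrees are closed.

The next definition and lemma adapt the canonical basis of finite closure systems [6, 20], in its version with background knowledge [18]. Our ground set is infinite, so we give a full proof.

**Definition 4.2.** A tree $K$ is *quasi-closed* if it is almost closed, it is not closed, and every $X\subseteq K$ satisfies $\mathrm{cl}(X)\subseteq K$ or $\mathrm{cl}(X)=\mathrm{cl}(K)$. It is *critical* if, in addition, no quasi-closed $K'\subsetneq K$ has $\mathrm{cl}(K')=\mathrm{cl}(K)$.

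**Lemma 4.3.** *If $\mathcal F$ has a root basis, then there are finitely many critical trees, and they form a root basis.*

*Proof.* Let $\mathcal G$ be a root basis. For $G\in\mathcal G$, let $G^\circ$ be the least almost closed tree that contains $G$ and respects every $H\in\mathcal G$ with $\mathrm{cl}(H)\subsetneq\mathrm{cl}(G)$. We have $G\subseteq G^\circ\subseteq\mathrm{cl}(G)$, so $\mathrm{cl}(G^\circ)=\mathrm{cl}(G)$. Let $\mathcal G^\circ$ be the finite set of those trees $G^\circ$ that are not closed.

First, every $G^\circ\in\mathcal G^\circ$ is quasi-closed. Take $X\subseteq G^\circ$ with $\mathrm{cl}(X)\subsetneq\mathrm{cl}(G)$, and consider the almost closed tree $Y=G^\circ\cap\mathrm{cl}(X)$. If $H\in\mathcal G$ and $H\subseteq Y$, then $\mathrm{cl}(H)\subseteq\mathrm{cl}(X)\subsetneq\mathrm{cl}(G)$. Hence $G^\circ$ respects $H$, and $\mathrm{cl}(H)\subseteq Y$. Thus $Y$ respects all of $\mathcal G$ and is closed. It follows that $\mathrm{cl}(X)\subseteq Y\subseteq G^\circ$.

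Second, every almost closed tree $t$ that is not closed fails to respect some member of $\mathcal G^\circ$. Among the $G\in\mathcal G$ not respected by $t$, choose one with $\mathrm{cl}(G)$ minimal under inclusion. The definition of $G^\circ$ gives $G^\circ\subseteq t$, whereas $\mathrm{cl}(G^\circ)\not\subseteq t$. In particular, $G^\circ\in\mathcal G^\circ$.

Apply the second claim to a quasi-closed tree $K$. We obtain $G^\circ\subseteq K$ with $\mathrm{cl}(G^\circ)\not\subseteq K$, and therefore $\mathrm{cl}(G^\circ)=\mathrm{cl}(K)$. So every quasi-closed tree contains a member of $\mathcal G^\circ$ with the same closure. Consequently, the critical trees are exactly the members of $\mathcal G^\circ$ that are minimal among the members with the same closure. A tree respecting these respects all of $\mathcal G^\circ$, so they form a root basis by the second claim. ∎

**Lemma 4.4.** *It is decidable whether a definable theory has a root basis. If it has one, then a root basis consisting of regular trees can be computed.*

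*Proof.* Being critical is expressible in MSO. There are finitely many critical trees exactly when some finite set of facts distinguishes every two of them, and this is an MSO sentence. So is the statement that every almost closed tree respecting all critical trees is closed. By Lemma 4.3, it suffices to test these two sentences.

If both hold, we use Theorem 2.2 repeatedly to compute a regular critical tree different from those found so far, until none remains. ∎

## 5 Forgetting in $\mathcal{FL}_{reg}$ and $\mathcal{FL}_{\bot reg}$

A theory with a root basis need not have a basis, as Example 5.6 will show. In this section we compute the only further rules that may be needed.

Fix a definable theory $\mathcal F$ and a root basis $\mathcal G$ consisting of regular trees. Put
$$\mathcal B_0=\{G\to\mathrm{cl}(G)\mid G\in\mathcal G\},\qquad \mathcal F_0=\mathrm{Mod}(\mathcal B_0)\supseteq\mathcal F.$$

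We need to track what these rules can add to a subtree. Let $\mathcal Z$ be the set of all unions of subtrees of the trees $\mathrm{cl}(G)$, $G\in\mathcal G$, including the empty union. It is a finite set of regular trees, closed under unions and subtrees. Write $Z(t)$ for the largest member of $\mathcal Z$ contained in $t$. Then $r^{-1}Z(t)\subseteq Z(r^{-1}t)$ for every $r\in\Sigma_R$.

**Lemma 5.1.** *Let $X\subseteq t$, and let*
$$Y=(t\cap N)\ \cup\bigcup_{r\in\Sigma_R} r\cdot\mathrm{cl}\big(r^{-1}X\cup Z(r^{-1}t)\big).$$
*If $\mathrm{cl}(G)\subseteq t$ for every $G\in\mathcal G$ with $G\subseteq Y$, then $\mathrm{cl}(X\cup Z(t))\subseteq Y$.*

*Proof.* The tree $Y$ is almost closed and contains $X\cup Z(t)$. Let $G\in\mathcal G$ with $G\subseteq Y$. Then $\mathrm{cl}(G)$ is a member of $\mathcal Z$ contained in $t$, so $\mathrm{cl}(G)\subseteq Z(t)\subseteq Y$. Thus $Y$ respects the root basis and is closed. ∎

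We say that $t$ *absorbs* $X$ if $\mathrm{cl}(X\cup Z(t))\subseteq t$. In $\mathcal F_0$, this property propagates from any level up to the root.

**Lemma 5.2.** *Let $t\in\mathcal F_0$, $X\subseteq t$, and $k\geq0$. If $v^{-1}t$ absorbs $v^{-1}X$ for every node $v$ of length $k$, then $t$ absorbs $X$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. For $k>0$, the induction hypothesis shows that $r^{-1}t$ absorbs $r^{-1}X$ for every $r$. Hence the tree $Y$ of Lemma 5.1 is contained in $t$. Since $t$ respects all of $\mathcal G$, that lemma applies and gives $\mathrm{cl}(X\cup Z(t))\subseteq Y\subseteq t$. ∎

Call a theory *countably based* if it equals $\mathrm{Mod}(\mathcal B)$ for a countable set $\mathcal B$ of rules, whose sides may be arbitrary trees. The complement of $\mathrm{Mod}(\mathcal B)$ is the union of the countably many topologically closed sets
$$V_{G,u,p}=\{t\mid uG\subseteq t,\ up\notin t\}\qquad\big((G\to H)\in\mathcal B,\ u\in\Sigma_R^*,\ p\in H\big).\tag{2}$$
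In particular, a countably based theory is $\mathbf\Pi^0_2$.

For a state $q$ of a tree automaton $\mathcal A$, let $\mathcal L(\mathcal A,q)$ be the set of trees accepted from $q$. The *core* of $q$ is the set of facts common to all of them:
$$I(\mathcal A,q)=\bigcap\mathcal L(\mathcal A,q),$$
where the empty intersection is $P$. Cores are regular and computable by Theorem 2.2. The following lemma is the key step.

**Lemma 5.3.** *Suppose that $\mathcal F$ is countably based. Let $\mathcal A$ be a nondeterministic Büchi automaton with $\mathcal L(\mathcal A)\subseteq\mathcal F_0\setminus\mathcal F$. Then $\mathcal A$ has a state $q$ such that no tree in $\mathcal L(\mathcal A,q)$ absorbs $I(\mathcal A,q)$.*

*Proof.* Suppose instead that for every state $q$ some $t_q\in\mathcal L(\mathcal A,q)$ absorbs $I(\mathcal A,q)$. In particular, $\mathcal L(\mathcal A)\ne\emptyset$. Write $\mathcal F=\mathrm{Mod}(\mathcal B)$ with $\mathcal B$ countable.

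Let $\Omega$ be the set of pairs $(t,\rho)$ where $\rho$ is an accepting run of $\mathcal A$ on $t$. The pairs with $\rho$ an arbitrary run form a compact metrizable space. For each $m$, the condition that every branch visits at least $m$ accepting states is open, by König's lemma. Thus $\Omega$ is a nonempty $\mathbf\Pi^0_2$ subset of this space, and Baire's theorem applies to it.

No accepted tree belongs to $\mathcal F$. So $\Omega$ is covered by the countably many relatively closed sets $\{(t,\rho)\in\Omega\mid t\in V_{G,u,p}\}$ given by (2), and one of them has nonempty interior. We therefore have a rule $(G\to H)\in\mathcal B$, a node $u$, a fact $p\in H$, a pair $(t_0,\rho_0)\in\Omega$, and a number $k$ with the following property. Every $(t,\rho)\in\Omega$ that agrees with $(t_0,\rho_0)$ on the nodes of length less than $k$ satisfies
$$uG\subseteq t\quad\text{and}\quad up\notin t.\tag{3}$$

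Call a tree a *completion* if it arises from $t_0$ by replacing the subtree at each node $v$ of length $k$ with some member of $\mathcal L(\mathcal A,\rho_0(v))$. Every completion has an accepting run that agrees with $\rho_0$ down to level $k$. Hence every completion belongs to $\mathcal F_0$ and satisfies (3).

Let $X$ be the intersection of all completions. Then $uG\subseteq X$. Since $\mathrm{cl}(X)$ satisfies $G\to H$ at $u$, we get $up\in\mathrm{cl}(X)$. Moreover, $v^{-1}X=I(\mathcal A,\rho_0(v))$ for every $v$ of length $k$.

Now let $t$ be the completion that has $t_{\rho_0(v)}$ at each such $v$. By Lemma 5.2, $t$ absorbs $X$. Thus $up\in\mathrm{cl}(X)\subseteq t$, contradicting (3). ∎

**Theorem 5.4.** *A definable theory has a basis if and only if it has a root basis and is countably based. It is decidable whether this holds, and in that case a basis can be computed.*

*Proof.* We have seen that both conditions are necessary. Consider the following procedure.

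1. Using Lemma 4.4, compute a root basis $\mathcal G$ of regular trees, and then $\mathcal B_0$ and $\mathcal Z$. Reject if there is no root basis.
2. Using Theorem 2.3, reject if $\mathcal F$ is not $\mathbf\Pi^0_2$. Otherwise both $\mathcal F$ and $\mathcal F_0$ have computable weak alternating automata. Construct from them a nondeterministic Büchi automaton $\mathcal A$ for $\mathcal F_0\setminus\mathcal F$.
3. For each set $Q$ of states containing the initial state, let $\mathcal A_Q$ be the restriction of $\mathcal A$ to $Q$. Let $\mathcal B_1$ consist of the rules
$$I(\mathcal A_Q,q)\cup Z\ \to\ \mathrm{cl}\big(I(\mathcal A_Q,q)\cup Z\big)$$
for all such $Q$, all $q\in Q$, and all $Z\in\mathcal Z$.
4. Using Theorem 2.2, test whether $\mathrm{Mod}(\mathcal B_0\cup\mathcal B_1)=\mathcal F$. If so, output $\mathcal B_0\cup\mathcal B_1$. Otherwise reject.

The procedure terminates, and any output is a basis. It remains to show that it does not reject when $\mathcal F$ has a root basis and is countably based. The first two steps then succeed, and $\mathcal F\subseteq\mathrm{Mod}(\mathcal B_0\cup\mathcal B_1)$ by the form of the rules.

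Suppose that $t\in\mathrm{Mod}(\mathcal B_0\cup\mathcal B_1)\setminus\mathcal F$. Then $\mathcal A$ has an accepting run on $t$. Let $Q$ be the set of states occurring in this run. For every $q\in Q$, some subtree $s$ of $t$ belongs to $\mathcal L(\mathcal A_Q,q)$. This subtree contains $I(\mathcal A_Q,q)\cup Z(s)$, so by the corresponding rule of $\mathcal B_1$ it absorbs $I(\mathcal A_Q,q)$. This contradicts Lemma 5.3 for $\mathcal A_Q$. ∎

Together with Lemmata 3.3 and 3.4, this gives our main result.

**Theorem 5.5.** *The forgetting problem for $\mathcal{FL}_{reg}$ and for $\mathcal{FL}_{\bot reg}$ is decidable, even for input TBoxes in $\mu\mathcal{ALC}$. An interpolant can be computed whenever one exists.*

**Example 5.6.** We work in $\mathcal{FL}_{reg}$ and try to forget $M$ in
$$A\sqsubseteq M,\qquad A'\sqsubseteq M,\qquad\forall r^*.M\sqsubseteq B,\qquad B\sqsubseteq\forall r.B,\qquad\forall r.B\sqsubseteq B.$$
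Trees are here infinite words. A tree is closed exactly when it has $B$ everywhere, or it has $B$ nowhere and infinitely many empty labels. The trees $\{B\}$ and $\{rB\}$ form a root basis, with $\mathcal Z=\{\emptyset,r^*B\}$, and the theory is $\mathbf\Pi^0_2$. So the first two steps of the procedure succeed.

Consider the one-state automaton accepting the trees in which every label is $\{A\}$ or $\{A'\}$. These trees lie in $\mathcal F_0\setminus\mathcal F$. The core is empty, and each of them absorbs it. By Lemma 5.3, the theory is not countably based, and there is no interpolant.

Now add the axioms $\forall r.A\sqsubseteq A'$ and $\forall r.A'\sqsubseteq A$. Then an interpolant exists. It consists of the four axioms without $M$ together with
$$\forall(rr)^*.A\sqsubseteq B.$$
This axiom is a consequence, since $A$ at all even positions forces $A'$ at all odd ones. Conversely, take a tree satisfying these five axioms, and put $M$ exactly where $A$ or $A'$ holds. If $\forall r^*.M$ holds somewhere, then $A$ occurs infinitely often, and hence infinitely often at positions of one parity. It propagates backwards in steps of two. So $\forall(rr)^*.A$ holds at $\varepsilon$ or at $r$, and $B$ holds everywhere, as required. Note that the language $\mathcal L((rr)^*)$ does not occur in the input.

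## 6 Forgetting without stars on left sides

In this section we treat interpolants in $\mathcal{FL}_0$ and $\mathcal{FL}_\bot$, and inputs with no star on left sides. Both lead to theories determined by finite sets of facts.

For a theory $\mathcal F$, let
$$\mathcal F^{\rm fin}=\{t\mid\mathrm{cl}(X)\subseteq t\text{ for all finite }X\subseteq t\}.$$
This is again a theory, where closure under subtrees follows from $u\,\mathrm{cl}(X)\subseteq\mathrm{cl}(uX)$. It is effectively definable if $\mathcal F$ is. The closure of $t$ in $\mathcal F^{\rm fin}$ is the union of the trees $\mathrm{cl}(X)$ over finite $X\subseteq t$, so the two closures agree on finite trees.

We call $\mathcal F$ *finitary* if $\mathcal F=\mathcal F^{\rm fin}$. The theory $\mathcal F^{\rm fin}$ is finitary, and so is $\mathrm{Mod}(\mathcal B)$ whenever all left sides in $\mathcal B$ are finite.

**Lemma 6.1.** *Let $\mathsf L$ be $\mathcal{FL}_0$ or $\mathcal{FL}_\bot$. Then $\mathcal T$ has an $\mathsf L$-interpolant for $\Sigma$ if and only if $\mathcal F(\mathcal T)^{\rm fin}$ has a basis with finite sides. Every such basis is an interpolant.*

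*Proof.* Let $\mathcal T'$ be an $\mathsf L$ TBox over $\Sigma$. By (1), it is an interpolant exactly when the closures of $\mathcal F(\mathcal T')$ and $\mathcal F(\mathcal T)$ agree on finite trees. By Lemma 3.2, $\mathcal F(\mathcal T')=\mathrm{Mod}(\mathcal T'\cup\mathcal R)$ is finitary. So this agreement means $\mathrm{Mod}(\mathcal T'\cup\mathcal R)=\mathcal F(\mathcal T)^{\rm fin}$. The lemma follows, since $\mathcal R$ has finite sides and holds in all members of $\mathcal F(\mathcal T)^{\rm fin}$. ∎

For $k\ge1$, consider two conditions on a theory. The first is the analogue of the criterion of Lutz and Wolter [14].

- $(a_k)$ Every almost closed tree $t$ that agrees on $P_k$ with some closed tree $Y$ is closed.
- $(b_k)$ Every almost closed tree $t$ that agrees on $P_k$ with some closed tree $Y\subseteq t$ is closed.

The next lemma shows that the inclusion $Y\subseteq t$ accounts exactly for the extra power of stars.

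**Lemma 6.2.** *Let $\mathcal F$ be a finitary definable theory.*

1. *It has a basis with finite sides if and only if $(a_k)$ holds for some $k$.*
2. *It has a basis if and only if $(b_k)$ holds for some $k$. In that case it has a basis with finite left sides.*

*Proof.* For the first item, suppose that all sides of a basis lie in $P_k$. A tree $t$ as in $(a_k)$ satisfies the basis at the root because $Y$ does, and elsewhere because $t$ is almost closed. So $(a_k)$ holds.

Conversely, assume $(a_k)$, and let $\mathcal B$ consist of the rules $X\to\mathrm{cl}(X)\cap P_k$ for $X\subseteq P_k$. Closed trees satisfy $\mathcal B$. We show by induction on $i$ that every $t\in\mathrm{Mod}(\mathcal B)$ agrees on $P_{k+i}$ with a closed tree.

For $i=0$, take $\mathrm{cl}(t\cap P_k)$. For the step, choose closed trees $Y_r$ agreeing with $r^{-1}t$ on $P_{k+i}$. The tree $(t\cap N)\cup\bigcup_r rY_r$ is almost closed and agrees with $t$ on $P_{k+i+1}$. It thus agrees with $\mathrm{cl}(t\cap P_k)$ on $P_k$, and is closed by $(a_k)$.

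Given a finite $X\subseteq t$ and $p\in\mathrm{cl}(X)$, choose $i$ with $X\cup\{p\}\subseteq P_{k+i}$. The closed tree just found contains $X$ and hence $p$, so $p\in t$. Thus $t\in\mathcal F^{\rm fin}=\mathcal F$.

For the second item, suppose that $\mathcal F$ has a basis. By Lemma 4.3, the critical trees form a root basis. A critical tree $K$ is not in $\mathcal F^{\rm fin}$, so it has a finite subset $X_K$ with $\mathrm{cl}(X_K)\not\subseteq K$. Hence $\mathrm{cl}(X_K)=\mathrm{cl}(K)$. Choose $k$ such that $P_k$ contains every $X_K$, and let $t,Y$ be as in $(b_k)$. If $K\subseteq t$, then $X_K\subseteq Y$, so $\mathrm{cl}(K)\subseteq Y\subseteq t$. Thus $t$ respects all critical trees and is closed.

Conversely, assume $(b_k)$. The set $\mathcal G$ of all subsets of $P_k$ is then a root basis, as one sees by taking $Y=\mathrm{cl}(t\cap P_k)$. Define $\mathcal B_0$ and $\mathcal Z$ from it as in Section 5. Since $\mathcal F$ is finitary, every $Z\in\mathcal Z$ has a finite subset $X_Z$ with $\mathrm{cl}(Z)\cap P_k\subseteq\mathrm{cl}(X_Z)$. Let $\mathcal B$ extend $\mathcal B_0$ by the rules $X_Z\to\mathrm{cl}(X_Z)$. We claim that for all $i$ and all $t\in\mathrm{Mod}(\mathcal B)$,
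$$\mathrm{cl}\big((t\cap P_i)\cup Z(t)\big)\cap P_{k+i}\subseteq t.$$

For $i=0$ this follows from the rule for $X_{Z(t)}$. For the step, form the tree $Y$ of Lemma 5.1 with $X=t\cap P_{i+1}$. The induction hypothesis for the trees $r^{-1}t$ gives $Y\cap P_{k+i+1}\subseteq t$. So every $G\in\mathcal G$ contained in $Y$ is contained in $t$, and then $\mathrm{cl}(G)\subseteq t$. Lemma 5.1 now yields the claim for $i+1$.

Letting $i$ grow, we get $\mathrm{cl}(X)\subseteq t$ for every finite $X\subseteq t$. Hence $t$ is closed, and $\mathcal B$ is a basis with finite left sides. ∎

Both criteria can be tested in the same way. Take a nondeterministic parity automaton for the set
$$W_a=\{(t,Y)\mid t\text{ is almost closed and not closed, and }Y\text{ is closed}\},$$
or for its subset $W_b$ given by $Y\subseteq t$. Let $S_0$ be the set of states with nonempty language. Let $S_{i+1}$ be the set of states having a transition that reads a pair of equal labels and sends states of $S_i$ to all children.

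By induction, $S_i$ consists of the states accepting some pair that agrees on the first $i$ levels. So the sequence decreases, and it stabilizes after at most as many steps as there are states. The condition $(a_k)$, respectively $(b_k)$, holds exactly when the initial state is not in $S_k$.

**Theorem 6.3.** *For each of the four logics $\mathsf L$, the forgetting problem is decidable for input TBoxes in $\mu\mathcal{ALC}$, and interpolants are computable. It is also decidable whether a $\mu\mathcal{ALC}$ TBox is equivalent to an $\mathsf L$ TBox over the same signature.*

*Proof.* Theorem 5.5 covers the logics with regular expressions. For the other two, apply the test for $(a_k)$ to $\mathcal F(\mathcal T)^{\rm fin}$ and use Lemmata 6.1 and 6.2. The test finds $k$, from which the proof of Lemma 6.2 gives a basis.

An $\mathsf L$ TBox equivalent to $\mathcal T$ over the same signature is an interpolant for that signature. Any two interpolants entail each other. So it suffices to compute one and test whether it entails the axioms of $\mathcal T$. ∎

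**Theorem 6.4.** *For each of the four logics $\mathsf L$, the forgetting problem is ExpTime-complete on $\mathcal{FL}_{\bot reg}$ TBoxes with no star on the left side of any axiom. It is ExpTime-hard already on $\mathcal{FL}_0$ TBoxes.*

*Proof.* For the upper bound, regard subsets of $P$ as trees over a signature containing $\Sigma$ and all symbols of $\mathcal T$, with $\bot$ allowed. By the remark after Lemma 3.2, $\mathrm{cl}(t)$ consists of the facts in $P$ derivable from $t$ by the rules of $\mathcal T\cup\mathcal R$. Left sides are finite, so derivations are finite and $\mathcal F(\mathcal T)$ is finitary. By Lemmata 3.4, 6.1, and 6.2, it suffices to carry out the above test in exponential time.

Derivability of a fact $uA$ can be checked by a two-way alternating automaton with polynomially many states, which plays the pushdown game of [8] on the input tree. It accepts if $uA\in t$. Otherwise it chooses a rule $G\to H$ and walks up to a node $v$, running a word automaton for $H$ backwards to verify $uA\in vH$. It then follows all paths of an acyclic word automaton for $G$ downwards, and continues from every fact of $vG$. Infinite plays are rejecting. As usual, labels are extended to mark the root and the last letter of each node.

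To check that $t$ is not closed, the automaton first guesses a fact in $P\setminus t$ and then derives it. To check that $t$ is not almost closed, it does the same with a fact below the root and a derivation that never visits the root. Two-way alternating parity automata are closed under complement and intersection at polynomial cost. So $W_a$ and $W_b$ have such automata with polynomially many states, over an alphabet of exponential size.

The construction of Theorem 2.4 gives, in exponential time, nondeterministic automata of exponential size with polynomially many priorities. We obtain $S_0$ by solving the emptiness parity game, and then compute the remaining sets $S_i$. All of this takes exponential time.

For the lower bound, recall that deciding $A_1\sqsubseteq_{\mathcal T_0}A_2$ for concept names and an $\mathcal{FL}_0$ TBox $\mathcal T_0$ is ExpTime-hard [3, 9]. Take fresh concept names $S,A,B,M$ and a fresh role name $s$. Put $\Sigma=\{S,A,B,s\}$ and
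$$\mathcal T=\mathcal T_0\cup\{S\sqsubseteq A_1,\ \ A\sqsubseteq M,\ \ \forall s.M\sqsubseteq M,\ \ S\sqcap A_2\sqcap M\sqsubseteq B\}.$$

Suppose that $A_1\not\sqsubseteq_{\mathcal T_0}A_2$, as witnessed by an element $y$ of a model $\mathcal J$. Given any interpretation of $\Sigma$, attach a separate copy of $\mathcal J$ to each element, identifying that element with $y$, and make $M$ true everywhere. The result is a model of $\mathcal T$ in which the old elements satisfy the same concepts over $\Sigma$ as before. So the empty TBox is an interpolant.

Suppose that $A_1\sqsubseteq_{\mathcal T_0}A_2$. For $k\geq1$, the tree $t=\{S,s^kA\}$ is not closed, since its closure contains $B$. On the other hand, $s^{-1}t=\{s^{k-1}A\}$ and $Y=\{S\}$ are closed. To realize them, take an infinite $s$-path with the given labels and with all concept names of $\mathcal T_0$ true everywhere. Make $M$ true everywhere in the first case and nowhere in the second. As $Y\subseteq t$ agrees with $t$ on $P_k$, both $(a_k)$ and $(b_k)$ fail for every $k$. So there is no interpolant.

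Since ExpTime is closed under complement, hardness follows. ∎

## 7 Conclusions

It is decidable whether auxiliary names in a general TBox can be traded for regular role expressions. When they can, an interpolant is obtained from two finite families: the critical trees of the theory, and the cores of the restrictions of one Büchi automaton. The argument uses only that the theory is definable in MSO, which is why it also applies to PDL and $\mu$-calculus inputs.

For $\mathcal{FL}_{\bot reg}$ inputs with no star on left sides, the problem has the same complexity as subsumption. By Lemma 6.2, their interpolants need no star on left sides either.

For unrestricted $\mathcal{FL}_{\bot reg}$ inputs we have proved decidability and ExpTime-hardness, but no matching upper bound. The exact complexity of this case, and the worst-case size of interpolants, remain open.

## A Proof of Lemma 3.3

Let $\Sigma'$ contain $\Sigma$ and all symbols of $\mathcal T$. A $\mu$-calculus formula states that the axioms of $\mathcal T$ hold at every element reachable by roles of $\Sigma'$. An element satisfies this formula exactly when the elements reachable from it form a model of $\mathcal T$. Restricting the interpretation to these elements does not change its profile.

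By Janin and Walukiewicz [10], the formula is effectively equivalent to a parity automaton of the following kind. It has an initial state $q_0$ and transitions $(q,a,(Q_r)_{r\in\Sigma'_R})$, where $a\subseteq\Sigma'_C$ and each $Q_r$ is a set of states. Acceptance is defined by a game. At a position $(x,q)$, Eve chooses a transition from $q$ whose set $a$ is the label of $x$. For each $r$, she also chooses a relation between the $r$-successors of $x$ and $Q_r$ in which every successor and every state occurs. Adam chooses a related pair as the next position. A player who cannot move loses, and infinite plays are decided by the priorities of the states.

Fix a tree $t$ and a fact $p=vB$. We have $p\notin\mathrm{cl}(t)$ exactly when some accepted element $x$ satisfies
$$t\subseteq\mathrm{pr}(\{x\})\quad\text{and}\quad p\notin\mathrm{pr}(\{x\}).\tag{4}$$

Consider a parity game with positions $(w,q,b)$, where $w\in(\Sigma'_R)^*$, $q$ is a state, and $b\in\{0,1\}$. The bit $b$ marks a path witnessing the failure of $p$. The game starts at $(\varepsilon,q_0,1)$, uses the priorities of the states, and proceeds as follows.

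- Eve chooses a transition $(q,a,(Q_r)_r)$ with $\{A\mid wA\in t\}\subseteq a$. In particular, she is stuck if $w\bot\in t$. If $b=1$ and $w=v$, she must also ensure $B\notin a$.
- If $b=1$ and $wr$ is a prefix of $v$, she also chooses a state $q^*\in Q_r$.
- Adam moves to any $(wr',q',0)$ with $q'\in Q_{r'}$, or to $(wr,q^*,1)$ if $q^*$ was chosen.

Suppose that an accepted element $x$ satisfies (4). Fix a path labelled $v$ from $x$ to an element outside $B$. Eve follows her winning strategy in the acceptance game, maintaining an element reached from $x$ by $w$. While $b=1$, she keeps this element on the fixed path by choosing as $q^*$ a state related to the next element of the path. Her moves are legal by (4), and she wins.

Conversely, suppose that Eve has a winning strategy. Take as elements the finite plays consistent with it that end in a position $(w,q,b)$. Label each by the set $a$ she chooses there, and let Adam's moves be the role edges. Every $r$-successor carries a state of $Q_r$, and every state of $Q_r$ is carried by an $r$-successor. Infinite branches satisfy the parity condition, so the root is accepted. The restrictions on Eve's moves ensure that the root satisfies (4).

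The arena, including Eve's intermediate choices, consists of finitely many copies of $(\Sigma'_R)^*$. Its edges are definable in MSO from $t$ and $p$, and winning regions of parity games with a fixed set of priorities are definable in MSO. Hence so is the relation $p\notin\mathrm{cl}(t)$. Finally, $t\in\mathcal F(\mathcal T)$ holds exactly when $p\notin\mathrm{cl}(t)$ for all $p\in P\setminus t$.

This defines $\mathcal F(\mathcal T)$ inside the larger tree $(\Sigma'_R)^*$. To pass to $\Sigma_R^*$, take a corresponding nondeterministic parity automaton. Keep the transitions whose states in the additional directions accept the empty tree, and delete those directions. ∎
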